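# Optimal Collaboration in Federated Linear Contextual Bandits for Every Set of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for federated linear contextual bandits are tight for the least favorable feature vectors. We determine the optimal regret for *every* collection of feature vectors at a finite horizon, up to polylogarithmic factors and an additive burn-in term. The factors do not depend on the dimension. The answer is given by a convex program, the multi-client regret design, which charges each client for its exploration and for its remaining uncertainty. An algorithm called `Fed-RD` attains this value at every parameter with logarithmically many communication rounds. A matching local lower bound holds for all policies, including centralized ones. Both results hold for any monotone norm of the clients' regrets, so they also determine which individual guarantees can be given simultaneously.

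## 1 Introduction

In a federated bandit problem, several clients make sequential decisions and pool what they learn through a server. Three features shape the problem.

- **Heterogeneous contexts.** The value of one client's observations to another depends on their feature vectors.
- **Shared information, individual cost.** Everyone can use an observation, but only the client who pulls the arm pays for it.
- **Limited communication.** Exploration can be replanned only occasionally.

Huang, Wu, Yang and Shen (2021) introduced a model with $M$ clients, $K$ arms, horizon $T$ and fixed $d$-dimensional features. Their algorithm `Fed-PE` has regret $\tilde O(\sqrt{dKMT})$ with disjoint parameters and $\tilde O(\sqrt{dMT})$ with a shared parameter. For one arrangement of the features, they prove a matching lower bound in the disjoint case against collinearly-dependent policies.

They also observe that clients benefit unequally from collaboration, according to the geometry of their features. A worst-case bound does not measure this. For a given group of clients, what is the smallest possible regret? Who should explore for whom? What can each client be promised?

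**Main contributions.**

First, we introduce the *multi-client regret design*. It is a convex program whose value $\Phi_t(\theta)$ depends on the features, the parameter $\theta$ and a horizon $t$.

Second, we give an algorithm whose regret at every $\theta$ is at most $\sup_{t\le T}\Phi_t(\theta)$, up to logarithmic factors and terms. It uses $O(\log T)$ communication rounds (Theorem 1).

Third, we prove that no policy improves on this value by more than a polylogarithmic factor near $\theta$ (Theorem 2). This is the main technical result. It yields the minimax regret for every feature configuration (Theorem 3) and the achievable individual guarantees (Corollary 1).

Finally, we exhibit clients for which `Fed-PE` is suboptimal by a factor $\tilde\Omega(\sqrt d)$. There, optimal collaboration requires some clients to keep pulling arms that they know to be bad (Proposition 2).

**Notations.** We write $\|x\|_V=\sqrt{x^\top Vx}$. The letters $c,C$ denote positive absolute constants. Throughout,
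$$L=\lceil C_0\log(eMKT)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

## 2 Related Works

**Distributed and federated bandits.** Wang et al. (2020), Huang et al. (2021) and Amani et al. (2023) obtain near-optimal worst-case regret with little communication. Réda et al. (2022) prove asymptotic instance-dependent lower bounds for a collaborative model. Baek and Farias (2021) study how groups share exploration costs as $T\to\infty$.

**Instance-dependent linear bandits.** Lattimore and Szepesvári (2017) identify the optimal coefficient of $\log T$ for fixed $\theta$. Hao et al. (2020) and Tirinzoni et al. (2020) extend this to contexts. That coefficient need not describe the regret at a given horizon; see Wagenmaker and Foster (2023).

The algorithm closest to ours is RegretMED of Wagenmaker et al. (2021), from which we take the idea of solving a design problem with estimated gaps in each phase. They prove finite-time upper bounds for a single action set. Our estimator follows the robust inverse-propensity method of Camilleri et al. (2021). Brunskill et al. (2026) give design-based upper bounds for actively learning a contextual policy.

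**General lower bounds.** The decision-estimation coefficient gives upper and lower bounds for any model class (Foster et al., 2021). They differ through an estimation term of order $D$, the dimension of $\theta$. For convex classes, this term can be replaced by the logarithm of the number of decisions (Foster et al., 2022). That is $\log K$ for one client but $M\log K$ here, so the difficulty comes from having many clients. Gaussian priors give lower bounds for spherical action sets in Rusmevichientong and Tsitsiklis (2010) and Zhu et al. (2026). To our knowledge, matching dimension-free bounds for arbitrary client features were not known.

**Table 1: Comparison of guarantees**

| Result | Features | Horizon | Tightness |
|---|---|---|---|
| Huang et al. (2021) | worst case | finite | up to logarithms |
| Hao et al. (2020) | given | $T\to\infty$ | leading constant |
| Foster et al. (2021, 2022) | given | finite | gap grows with $\min\{D,M\}$ |
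| This work | given | finite | up to logarithms and burn-in |

## 3 Problem Formulation

**Clients and rewards.** Client $i\in[M]$ has fixed features $x_{i,a}\in\mathbb R^D$, $a\in[K]$. Pulling arm $a$ returns $x_{i,a}^\top\theta$ plus independent $N(0,1)$ noise. The shared parameter case has $D=d$. The disjoint case has $D=dK$, with $x_{i,a}$ supported on the $a$-th block. By passing to their span, we assume that the features span $\mathbb R^D$.

**Participation.** The clients are partitioned into $N$ pools. In each round, each pool independently activates one member, choosing $i$ with known probability $p_i>0$. Only active clients pull arms.

The model of Huang et al. (2021) has singleton pools, so $p_i=1$ and $N=M$. A single pool gives the classical linear contextual bandit with a known finite context distribution.

**Communication model.** Our algorithm uploads the features once and then contacts the server only between phases. Our lower bounds apply to *centralized* policies, which know all features and see all rewards immediately.

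**Assumption 1.** The parameter lies in a convex body $\Theta=-\Theta$ contained in
$$\Theta_{\max}=\{\theta:|x_{i,a}^\top\theta|\le1\text{ for all }i,a\}.$$

**Objective.** Let $\Delta_{i,a}(\theta)=\max_b(x_{i,b}-x_{i,a})^\top\theta$. The regret $R_i(\theta,T)$ is the expected sum of the gaps of the arms pulled by client $i$ in $T$ rounds.

Fix a norm $\|\cdot\|_\diamond$ on $\mathbb R^M$ that is nondecreasing in the absolute value of each coordinate, scaled so that $\|p\|_\diamond=1$. We minimize $\|R(\theta,T)\|_\diamond$. The *average norm* $N^{-1}\sum_i|u_i|$ gives the usual total regret divided by $N$. Define
$$\mathcal W=\{w\ge0:\langle w,u\rangle\le\|u\|_\diamond\text{ for all }u\}.$$
Then $\|u\|_\diamond=\max_{w\in\mathcal W}\langle w,u\rangle$ for $u\ge0$.

**Designs and burn-in.** A *design* $\pi$ assigns a distribution $\pi_i$ on $[K]$ to each client, subject to
$$V(\pi):=\sum_{i,a}p_i\pi_{i,a}x_{i,a}x_{i,a}^\top\succ0.$$
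Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. Fix a design $\pi^0$ and a *burn-in time* $T_0\ge1$ such that
$$\mathbb E\|h\|_\Theta\le1\qquad\text{for }h\sim N\big(0,(T_0V(\pi^0))^{-1}\big).\tag{1}$$

For singleton pools and $\Theta=\Theta_{\max}$, the uniform design gives $\operatorname{Var}(x_{i,a}^\top h)\le K/T_0$. Hence **$T_0=2K\log(2MK)$ works for all features**. If $\Theta$ contains the Euclidean unit ball, $T_0=\max\{1,\operatorname{tr}V(\pi^0)^{-1}\}$ works. The algorithm needs neither $\Theta$ nor $T_0$.

## 4 Regret for a Given Set of Clients

### 4.1 Challenges

An arm that is clearly bad for its owner may be the cheapest source of information for other clients. An optimal algorithm therefore cannot simply eliminate it.

The lower bound faces two difficulties. To avoid losing a power of the dimension, it must make many clients uncertain at once. Such a perturbation also changes the cost of exploration, because an expensive arm may become optimal. An adaptive policy can look for these events and exploit them. We must show that this gains little over a fixed design.

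### 4.2 Federated Regret Design (`Fed-RD`) Algorithm

The server maintains estimated gaps $\hat\Delta_{i,a}$, initially zero. Let $\hat a_i$ be the least arm with $\hat\Delta_{i,a}=0$, and set $\beta=96$.

> **Algorithm 1.** For phases $q=1,2,\ldots$, until round $T$:
>
> 1. **Design.** The server finds a design $\pi$ that minimizes $\|c(\pi;\hat\Delta,2^q)\|_\diamond$, defined in (2), to within $2^{-q}$. It sends $\pi_i$ to client $i$.
> 2. **Exploration.** The phase has $L$ blocks of $\beta^22^q$ rounds. Whenever client $i$ is active, it draws an arm independently from $\pi_i$. At the end of the phase, it uploads its reward sum for each arm and block.
> 3. **Aggregation.** For each block $j$, the server computes
> $$\hat\theta^{(j)}=(\beta^22^qV(\pi))^{-1}\sum_{(x,y)\text{ in block }j}xy,$$
> where $x$ is a pulled feature and $y$ its reward. It sets
> $$m_{i,a}=\operatorname{median}_j\,(x_{i,a}-x_{i,\hat a_i})^\top\hat\theta^{(j)},\qquad\hat\Delta_{i,a}\leftarrow\max_bm_{i,b}-m_{i,a}.$$

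### 4.3 Multi-client Regret Design

A *gap array* $G=(G_{i,a})$ satisfies $\min_aG_{i,a}=0$ for each $i$. Let $a_i^G$ be the least arm attaining this minimum. For real $t>0$, define
$$
\begin{aligned}
\varepsilon_i(\pi;G,t)&=\max_a\Big(t^{-1/2}\|x_{i,a}-x_{i,a_i^G}\|_{V(\pi)^{-1}}-G_{i,a}\Big)\ge0,\\
c_i(\pi;G,t)&=p_it\Big(\sum_a\pi_{i,a}G_{i,a}+\varepsilon_i(\pi;G,t)\Big).
\end{aligned}\tag{2}
$$
The first term of $c_i$ is what client $i$ pays for following $\pi$. The second charges it for any standard error that exceeds the corresponding gap. Set
$$\Phi_t(\theta)=\inf_\pi\|c(\pi;\Delta(\theta),t)\|_\diamond,\qquad\Psi_T(\theta)=\sup_{0<t\le T}\Phi_t(\theta).\tag{3}$$

At $\theta=0$, this is a relative of the multi-client G-optimal design of Huang et al. (2021). Requiring $\varepsilon_i=0$ gives constraints of the kind used in the asymptotic program of Lattimore and Szepesvári (2017).

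**Proposition 1.**

1. Each $c_i$ is convex in $\pi$, and $\Phi_t(\theta)=\max_{w\in\mathcal W}\inf_\pi\langle w,c(\pi;\Delta(\theta),t)\rangle$.
2. $\Phi_{s^2t}(\theta/s)=s\Phi_t(\theta)$ for all $s>0$.
3. For every gap array $G$, some design satisfies $\sum_ic_i(\pi;G,t)\le4\sqrt{DNt}$.

The proof is in Appendix B.

### 4.4 Theoretical Analysis of `Fed-RD`

**Theorem 1.** For every $\theta\in\Theta_{\max}$, `Fed-RD` satisfies
$$\|R(\theta,T)\|_\diamond\le CL\Big(1+\sum_{q\ge1:\ 2^{q-2}\le T/L}\Phi_{2^{q-2}}(\theta)\Big)\le C'\big(L+L^2\Psi_T(\theta)\big).$$
It uses at most $\log_2(2T)$ phases. After uploading the features, it communicates $O(MKL)$ scalars per phase.

The proof, in Appendix C, needs only independent, centered noise of variance at most one.

### 4.5 Lower Bound

At a single parameter, a policy can have zero regret by guessing the optimal arms. A lower bound must therefore involve nearby parameters. We use parameters with nearly the same gaps.

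**Theorem 2.** Let $\theta\in\frac12\Theta$ and $0<t\le4T$. Suppose that $\Phi:=\Phi_t(\theta)\ge128LT_0$. There are weights $w\in\mathcal W$, a covariance $\Sigma$ and an integer $1\le\tau\le T$ such that $\theta'\sim N(\theta,\Sigma)$ has the following properties.

1. $\mathbb P(\theta'\notin\Theta)\le e^{-L/4}$.
2. There are random $e_i\ge0$ with $\tau\sum_iw_ip_i\mathbb Ee_i\le\Phi$ such that, for all $i,a$,
$$\frac{\Delta_{i,a}(\theta)}{L+1}-e_i\le\Delta_{i,a}(\theta')\le2\Delta_{i,a}(\theta)+e_i.$$
3. Every centralized policy, even one that knows $\theta$ and $\Sigma$, satisfies
$$\mathbb E\big[\langle w,R(\theta',\tau)\rangle\mathbf 1\{\theta'\in\Theta\}\big]\ge cL^{-8}\Phi-1.$$

For the average norm, one may take $w_i=1/N$.

**Remark 1.** Part 2 makes the bound local. All gaps are preserved within a logarithmic factor, apart from a slack whose expected weighted cost over $\tau$ rounds is at most $\Phi$. Theorems 1 and 2 thus identify $\Psi_T(\theta)$ as the local difficulty of the problem, and one algorithm attains it at all $\theta$.

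The proof, in Appendix D, chooses $\Sigma$ by a variational problem. Its optimality condition says that no cheap fixed design makes much progress. A Gaussian version of the revealment inequality of Schramm and Steif (2010) extends this conclusion to adaptive policies.

## 5 Minimax Regret and Individual Guarantees

Let $R_T^*$ be the infimum of $\sup_{\theta\in\Theta}\|R(\theta,T)\|_\diamond$ over centralized policies, and let
$$\Gamma_T=\sup_{\theta\in\Theta}\Phi_T(\theta).$$
Proofs for this section are in Appendix E.

**Theorem 3.** For every feature configuration,
$$cL^{-8}\Gamma_T-T_0\ \le\ R_T^*\ \le\ C\big(\sqrt L\,\Gamma_T+L\big),$$
and `Fed-RD` attains the upper bound.

**Remark 2.** With singleton pools, Proposition 1 gives total regret $O(\sqrt{DMTL}+ML)$. This recovers the leading terms of Huang et al. (2021) in both parameter cases, without a lower bound on feature norms.

**Corollary 1.** Fix regret budgets $b_i\ge p_iT_0$, and let
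$$\gamma(b)=\sup_{\theta\in\Theta}\inf_\pi\max_i\frac{c_i(\pi;\Delta(\theta),T)}{b_i}.$$

1. If some centralized policy guarantees $R_i(\theta,T)\le b_i$ for all $i$ and $\theta\in\Theta$, then $\gamma(b)\le CL^8$.
2. With the norm proportional to $\max_i|u_i|/b_i$, `Fed-RD` guarantees $R_i(\theta,T)\le C(\sqrt L\gamma(b)+L)b_i$ for all $i$ and $\theta\in\Theta$.

Thus any such guarantees achievable with unlimited communication are achievable, client by client and within a polylogarithmic factor, in $O(\log T)$ rounds.

**An example.** Take singleton pools, disjoint parameters, $K=2$, $d\ge2$, $T\ge d^4$ and $\Theta=\Theta_{\max}$. Let $u_0,\ldots,u_d$ be the standard basis of $\mathbb R^{d+1}$. Each client uses the same feature for both arms. For each $j\in[d]$, there is one *helper* with feature $u_j$, and there are $d$ *ordinary* clients with feature $u_0+T^{-1/2}u_j$. Thus $M=d^2+d$.

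**Proposition 2.** For these clients, `Fed-RD` has worst-case total regret $\tilde O(d\sqrt T)$. Consider any policy under which, for all $\theta\in\Theta$, each helper pulls an arm of gap at least $1/4$ at most $n$ times in expectation. Its worst-case total regret is at least
$$\frac3{32}\,d^2\sqrt{\frac T{n+d}}.$$

Run `Fed-PE` with phase parameter $f^q=2^q$ and failure probability $1/T$. The proof of Theorem 1 of Huang et al. (2021) shows that, on its good event, arms active in phase $q$ have gap $O(\sqrt{dL/2^q})$ here. Hence $n=O(dL)$, and its regret is $\tilde\Omega(d^{3/2}\sqrt T)$.

## 6 Discussion and Conclusion

The multi-client regret design determines how much a given group gains from collaboration and how that gain can be divided. Logarithmically many communication rounds suffice to realize it.

Three limitations remain. The constants and logarithmic powers are large, and we make no empirical claim. Our server learns the features, whereas that of `Fed-PE` is given only their directions. Finally, $T_0$ can be large when $\Theta$ is a Euclidean ball and the features are badly conditioned. Theorem 3 need not be tight in that regime, which includes kernel models.

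## Appendix A Preliminaries

### A.1 Notations

This appendix concerns one client. Let $\xi\sim N(0,I_D)$. Fix vectors $\|v_a\|\le1$ and numbers $\Delta_a\ge0$, with $(v_a,\Delta_a)=(0,0)$ for some arm. Put
$$g(\xi)=\max_a(\langle v_a,\xi\rangle-\Delta_a)\ge0.$$
Let $J(\xi)$ be the least maximizer and $X=v_J$. Define
$$\ell=\mathbb Eg,\quad H=\mathbb E[X\xi^\top],\quad U=\operatorname{tr}H,\quad\psi(s)=\mathbb Eg(s\xi),\quad\epsilon_0=Ke^{-L/8}.$$
Then $U=\ell+\mathbb E\Delta_J\ge\ell$, and $\psi$ is convex. A random arm $A$, possibly dependent on $\xi$, has *regret*
$$\rho=\mathbb E[g(\xi)-\langle v_A,\xi\rangle+\Delta_A].$$
This appendix uses only that $L\ge16$ is an integer.

### A.2 Gaussian Maxima

The first lemma uses the monotonicity argument behind Gaussian anti-concentration (Nazarov, 2003; Chernozhukov et al., 2015).

**Lemma 1.** $\psi(1+1/L)\le4\ell+\epsilon_0$.

*Proof.* Put $s=1+1/L$. For $v_a\ne0$ and $u>0$, let $Z_a=\langle v_a,\xi\rangle/\|v_a\|$ and $y_a=(\Delta_a+u)/\|v_a\|$. Then
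$$\psi(s)=\int_0^\infty\mathbb P(\exists a:Z_a>y_a/s)\,du.$$
Arms with $y_a>\sqrt L$ contribute at most $K\int_{\sqrt L}^\infty e^{-y^2/8}dy\le\epsilon_0$.

Fix $u$ and consider the remaining arms. They satisfy $y_a/s\ge y_a-L^{-1/2}$. Let $I$ be the least maximizer of $Z_a-y_a$ among them.

Condition on the component of $\xi$ orthogonal to $v_a$. Every $Z_a-Z_b$ is then nondecreasing in $Z_a$, so $\{I=a\}$ is an upper ray in $Z_a$. Writing $\bar F$ for the normal tail, we obtain
$$\mathbb P(I=a,Z_a>y_a-L^{-1/2})\le\frac{\bar F(y_a-L^{-1/2})}{\bar F(y_a)}\,\mathbb P(I=a,Z_a>y_a).$$
The normal hazard rate is increasing and is at most $y+1$ for $y\ge0$. The ratio is therefore at most $e^{1+1/\sqrt L}\le4$. Summing over $a$ gives at most $4\mathbb P(g>u)$. Integrate over $u$. ∎

**Lemma 2.** For any random arm $A$ and $0<\gamma\le L^{-1/2}$,
$$\mathbb E\Delta_A\le L(3\ell+\epsilon_0)+(L+1)\rho,\tag{4}$$
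$$\mathbb E\|v_A-X\|\le3\rho/\gamma+\tfrac32\gamma L(3\ell+\epsilon_0).\tag{5}$$

*Proof.* For $s=1+1/L$,
$$\psi(s)\ge\mathbb E[s\langle v_A,\xi\rangle-\Delta_A]=s(\ell-\rho)+(s-1)\mathbb E\Delta_A.$$
Lemma 1 gives (4).

Let $\zeta$ be a standard Gaussian vector independent of $(\xi,A)$. Keeping only the arms $J$ and $A$ in the maximum gives
$$\mathbb Eg(\xi+\gamma\zeta)\ge\ell-\rho+\gamma\mathbb E\max\{\langle X,\zeta\rangle,\langle v_A,\zeta\rangle\}\ge\ell-\rho+\tfrac\gamma3\mathbb E\|v_A-X\|.$$
The left side equals $\psi(\sqrt{1+\gamma^2})$. By convexity and Lemma 1, it is at most $\ell+\frac12\gamma^2L(3\ell+\epsilon_0)$. This proves (5). ∎

### A.3 Noise Stability and Revealment

Schoenberg (1937) showed that the square root of a Euclidean metric embeds isometrically in Hilbert space. Choose vectors $\phi_a$ with $\|\phi_a-\phi_b\|^2=\|v_a-v_b\|$, and put $f(\xi)=\phi_{J(\xi)}$.

For a matrix $0\preceq B\preceq I$ with eigenvalues $b=(b_j)$, expand $f=\sum_\alpha\hat f_\alpha\chi_\alpha$ in the orthonormal Hermite polynomials of an eigenbasis of $B$.

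**Lemma 3.** The matrix $H$ is symmetric and positive semidefinite. For $k\ge1$,
$$\sum_\alpha\|\hat f_\alpha\|^2\min\{1,\langle\alpha,b\rangle/k\}\le\tfrac43\sqrt{U\operatorname{tr}(HB)/k}.$$

*Proof.* Let $g_\nu=\nu\log\sum_a\exp((\langle v_a,\xi\rangle-\Delta_a)/\nu)$, with Hessian $Q\succeq0$. As $\nu\to0$, its gradient converges boundedly and almost surely to $X$. Gaussian integration by parts gives $\mathbb EQ=\mathbb E[\nabla g_\nu\,\xi^\top]\to H$. This proves the first claim.

We use the Maurey–Pisier rotation (Pisier, 1986). Let $\Lambda=\sqrt{B/k}$ and $\xi_s=\cos(s\Lambda)\xi+\sin(s\Lambda)\zeta$, where $\zeta$ is an independent standard Gaussian vector. The pair $(\xi_s,\dot\xi_s)$ has the law of $(\xi,\Lambda\zeta)$. Since $Q^2\preceq(\operatorname{tr}Q)Q$,
$$\mathbb E\|\nabla g_\nu(\xi_1)-\nabla g_\nu(\xi_0)\|\le\mathbb E\|Q\Lambda\zeta\|\le\mathbb E\sqrt{\operatorname{tr}Q\,\operatorname{tr}(Q\Lambda^2)}.$$
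Apply Cauchy–Schwarz and let $\nu\to0$. This gives
$$\mathbb E\|f(\xi_1)-f(\xi_0)\|^2=\mathbb E\|X(\xi_1)-X(\xi_0)\|\le\sqrt{U\operatorname{tr}(HB)/k}.$$
The left side equals
$$2\sum_\alpha\|\hat f_\alpha\|^2\Big(1-\prod_j\cos^{\alpha_j}\sqrt{b_j/k}\Big).$$
Finally, $0\le\cos y\le e^{-y^2/2}$ on $[0,1]$, and $2(1-e^{-u/2})\ge\frac34\min\{1,u\}$. ∎

The next lemma adapts the argument of Schramm and Steif (2010) to Gaussian measurements.

**Lemma 4.** Suppose that, given a $\sigma$-field $\mathcal G$, the vector $\xi$ is Gaussian with covariance $S\preceq I$. Let $B=I-\mathbb ES$. For $j\ge1$ and $P=\sum_{|\alpha|=j}\hat P_\alpha\chi_\alpha$,
$$\mathbb E\big(\mathbb E[P\mid\mathcal G]\big)^2\le\sum_{|\alpha|=j}\langle\alpha,b\rangle\hat P_\alpha^2.$$

*Proof.* Write the leading term of $P$ as $\langle F,\xi^{\otimes j}\rangle$ with $F$ symmetric. Then $\mathbb EP^2=j!\|F\|^2$.

Conditionally, $\xi=m+S^{1/2}\zeta$ with $\zeta$ standard Gaussian. As a polynomial in $\zeta$, $P$ has leading tensor $(S^{1/2})^{\otimes j}F$. Its degree-$j$ Hermite component gives
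$$\operatorname{Var}(P\mid\mathcal G)\ge j!\langle F,S^{\otimes j}F\rangle.$$
Comparing eigenvalues shows that $I-S^{\otimes j}\preceq\sum_{r=1}^j(I-S)^{(r)}$, where the superscript denotes action on tensor factor $r$. Therefore
$$\mathbb E(\mathbb E[P\mid\mathcal G])^2=\mathbb EP^2-\mathbb E\operatorname{Var}(P\mid\mathcal G)\le j!\sum_r\langle F,B^{(r)}F\rangle.$$
In the eigenbasis of $B$, the last expression is the claimed sum. ∎

**Proposition 3.** There is an absolute constant $c_0\ge1$ such that, in the setting of Lemma 4, every $\mathcal G$-measurable arm $A$ satisfies
$$U\le c_0\big(L^2\rho+L^4\operatorname{tr}(HB)+\epsilon_0\big).$$

*Proof.* Let $X'$ be an independent copy of $X$. For $\|v\|\le2$, we have $\mathbb E(\langle v,\xi\rangle-\sqrt L\|v\|)_+\le e^{-L/2}$. Condition on $X'$ and sum this bound over $v=v_a-X'$. Then
$$U=\mathbb E\langle X-X',\xi\rangle\le\sqrt L\,\mathbb E\|X-X'\|+\epsilon_0=2\sqrt L\,\mathbb E\|f-\mathbb Ef\|^2+\epsilon_0.\tag{6}$$

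Let $f_j$ be the degree-$j$ part of $f$, and put $k=500L$. We bound three contributions to the variance of $f$.

First, conditional expectation minimizes squared error, so
$$\mathbb E\|f-\mathbb E[f\mid\mathcal G]\|^2\le\mathbb E\|f-\phi_A\|^2=\mathbb E\|X-v_A\|.$$

Second, Lemma 3 with the identity matrix gives $\mathbb E\|\sum_{j>k}f_j\|^2\le\frac43U/\sqrt k$.

Third, Cauchy–Schwarz, Lemma 4 applied to each coordinate, and Lemma 3 give
$$\mathbb E\Big\|\sum_{j=1}^k\mathbb E[f_j\mid\mathcal G]\Big\|^2\le k\sum_{|\alpha|\le k}\langle\alpha,b\rangle\|\hat f_\alpha\|^2\le\tfrac43k^{3/2}\sqrt{U\operatorname{tr}(HB)}.$$

Together,
$$\mathbb E\|f-\mathbb Ef\|^2\le\mathbb E\|X-v_A\|+\tfrac83U/\sqrt k+\tfrac83k^{3/2}\sqrt{U\operatorname{tr}(HB)}.$$
Insert this in (6), and use (5) with $\gamma=1/(36L^{3/2})$ and $\ell\le U$. We obtain
$$U\le216L^2\rho+U/2+CL^2\sqrt{U\operatorname{tr}(HB)}+2\epsilon_0.$$
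The third term is at most $U/4+C^2L^4\operatorname{tr}(HB)$. Rearranging completes the proof. ∎

## Appendix B Analysis of the Multi-client Regret Design

*Part 1.* For $z\ne0$, the function
$$\|z\|_{V^{-1}}^{-2}=\min\{h^\top Vh:z^\top h=1\}$$
is concave in $V$. Since $u\mapsto u^{-1/2}$ is convex and decreasing, $\|z\|_{V^{-1}}$ is convex. Hence $c_i$ is convex. The function $\langle w,c(\pi)\rangle$ is continuous, convex in $\pi$ and linear in $w$, and $\mathcal W$ is compact and convex. Sion's minimax theorem gives the formula.

*Part 2.* Substitute in (2).

*Part 3.* We use the log-determinant barrier of Foster et al. (2020), jointly over the clients. Put $\kappa=\sqrt{tD/N}$, and let $\pi$ maximize
$$\log\det V(\pi)-\kappa\sum_{i,a}p_i\pi_{i,a}G_{i,a}.$$
Set $\mu_i=\max_a(\|x_{i,a}\|_{V(\pi)^{-1}}^2-\kappa G_{i,a})\ge0$. First-order optimality says that this maximum is attained on the support of $\pi_i$. Hence
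$$\sum_ip_i\mu_i+\kappa\sum_{i,a}p_i\pi_{i,a}G_{i,a}=D.$$
Moreover,
$$t^{-1/2}\|x_{i,a}-x_{i,a_i^G}\|_{V(\pi)^{-1}}\le2\sqrt{(\kappa G_{i,a}+\mu_i)/t}\le G_{i,a}+\kappa/t+2\sqrt{\mu_i/t}.$$
Since $\sum_ip_i=N$, Cauchy–Schwarz gives $\sum_ic_i\le tD/\kappa+N\kappa+2\sqrt{tND}=4\sqrt{DNt}$. ∎

## Appendix C Proof of Theorem 1

### C.1 The Bad Event

Condition on the start of phase $q$. Rounds and pools are then independent, and each reward has second moment at most $2$. Thus $z^\top\hat\theta^{(j)}$ has mean $z^\top\theta$ and variance at most $2\|z\|_{V(\pi)^{-1}}^2/(\beta^22^q)$.

By Chebyshev's inequality, one block violates the following error bound with probability at most $2/9$. By Hoeffding's inequality, the median violates it with probability at most $e^{-L/7}$:
$$|m_{i,a}-(x_{i,a}-x_{i,\hat a_i})^\top\theta|\le\frac3{\beta2^{q/2}}\|x_{i,a}-x_{i,\hat a_i}\|_{V(\pi)^{-1}}.\tag{7}$$
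The *good event* is that (7) holds for all clients, arms and completed phases. Its probability is at least $1-1/T$.

### C.2 Regret under the Good Event

Write $\Delta=\Delta(\theta)$. Let $\hat\varepsilon_i^q$ and $\hat c_i^q$ be the quantities (2) for the design and estimated gaps of phase $q$, at $t=2^q$. Define
$$e_i^1=1,\qquad e_i^{q+1}=(e_i^q+\hat\varepsilon_i^q)/16.$$
We claim that, at the start of phase $q$,
$$|\hat\Delta_{i,a}-\Delta_{i,a}|\le\Delta_{i,a}/2+e_i^q.\tag{8}$$

This holds for $q=1$ because gaps are at most $2$. Suppose it holds for $q$, and let $\delta_{i,a}$ be the signed error in (7). Then
$$|\delta_{i,a}|\le(\hat\Delta_{i,a}+\hat\varepsilon_i^q)/32\le(\Delta_{i,a}+e_i^{q+1})/2.$$
The new estimated gap is $\Delta_{i,a}-\delta_{i,a}+\max_b(\delta_{i,b}-\Delta_{i,b})$. The last maximum has absolute value at most $e_i^{q+1}/2$. This proves (8).

In particular,
$$\Delta_{i,a}\le2\hat\Delta_{i,a}+2e_i^q,\qquad\hat\Delta_{i,a}\le\tfrac32\Delta_{i,a}+e_i^q.\tag{9}$$

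Now take any design $\pi^\circ$. Put $t=2^q$ and $\varepsilon_i^\circ=\varepsilon_i(\pi^\circ;\Delta,t/4)$. The triangle inequality through the optimal arm gives
$$t^{-1/2}\|x_{i,a}-x_{i,\hat a_i}\|_{V(\pi^\circ)^{-1}}\le\frac{\Delta_{i,a}+\Delta_{i,\hat a_i}}2+\varepsilon_i^\circ\le\hat\Delta_{i,a}+2e_i^q+\varepsilon_i^\circ.$$
Together with (9), this yields
$$c_i(\pi^\circ;\hat\Delta,t)\le6c_i(\pi^\circ;\Delta,t/4)+3p_ite_i^q.$$

Let $E_q=2^q\|(p_ie_i^q)_i\|_\diamond$ and $F_q=\Phi_{2^{q-2}}(\theta)+2^{-q}$. Taking the infimum over $\pi^\circ$ gives
$$\|\hat c^q\|_\diamond\le6F_q+3E_q,\qquad E_{q+1}\le\tfrac18(E_q+\|\hat c^q\|_\diamond)\le E_q/2+F_q.$$
Since $E_1=2$, we have $\sum_qE_q\le4+2\sum_qF_q$.

### C.3 Completing the Proof

By (9), the vector of conditional expected regrets in phase $q$ has norm at most $2\beta^2L(\|\hat c^q\|_\diamond+E_q)$. On the good event, these bounds sum to at most $CL(1+\sum_qF_q)$. The bad event contributes at most $2$ in expectation. Jensen's inequality transfers the bound to $\|R(\theta,T)\|_\diamond$.

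If $T\le L$, the theorem follows from $\|R\|_\diamond\le2T$. Otherwise, every phase that starts has $2^{q-2}\le T/L$, which gives the stated sum. The communication bounds follow from Algorithm 1. ∎

## Appendix D Lower Bound Analysis

We prove Theorem 2. Choose $w$ attaining the maximum in Proposition 1(1). For the average norm, $w_i=1/N$ does so. Note that $\sum_iw_ip_i\le1$. Write $\Delta=\Delta(\theta)$ and $z_{i,a}=x_{i,a}-x_{i,a_i^\Delta}$. All gaps are at most one.

### D.1 A Family of Priors

Put $t_0=16LT_0$, so that $\Phi\ge8t_0$. Define
$$\mathcal N=\Big\{n\ge0:\sum_an_{i,a}\le p_it/2\text{ for all }i\Big\},\qquad V_n=t_0V(\pi^0)+\sum_{i,a}n_{i,a}x_{i,a}x_{i,a}^\top.$$

Let $h\sim N(0,V_n^{-1})$. By (1) and Jensen's inequality, $m:=\mathbb E\|h\|_\Theta\le1/(4\sqrt L)$. Every linear functional dominated by $\|\cdot\|_\Theta$ has standard deviation at most $\sqrt2m$ under $h$. This includes each $x_{i,a}^\top h$. Gaussian concentration and the Gaussian Poincaré inequality now give
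$$\|z_{i,a}\|_{V_n^{-1}}\le1,\qquad\mathbb P(\|h\|_\Theta>\tfrac12)\le e^{-L/4},\qquad\mathbb E\|h\|_\Theta^2\le1.\tag{10}$$
Thus every prior in this family satisfies Part 1.

Using $\pi^0$ in (3) gives $\Phi\le t+\sqrt{tt_0}$. Hence $t\ge2t_0$. Define
$$\operatorname{cost}(n)=\sum_{i,a}w_in_{i,a}\Delta_{i,a},\qquad\ell(n)=\sum_iw_ip_i\,\mathbb E\max_a(z_{i,a}^\top h-\Delta_{i,a})\le1.$$

The allocation $p_it_0\pi^0_{i,a}+n_{i,a}$ can be completed to a design of length $t$ by adding pulls of optimal arms. For standard normal $Z$, we have $\mathbb E(\sigma Z-\Delta)_+\ge(\sigma-\Delta)/7$, because $\mathbb P(Z\ge1)>1/7$. Consequently,
$$\Phi\le t_0+\operatorname{cost}(n)+7t\,\ell(n)\qquad\text{for all }n\in\mathcal N.\tag{11}$$

### D.2 Choosing the Prior

Put $\lambda=\Phi/(14t)\ge1/T$. Let $n^*$ minimize the continuous function
$$\operatorname{cost}(n)+\frac\Phi L\log(\ell(n)+\lambda)\tag{12}$$
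over the compact set $\mathcal N$. Comparison with $n=0$ gives
$$\operatorname{cost}(n^*)\le(\Phi/L)\log(1+T)\le\Phi/4.$$
By (11), $\ell:=\ell(n^*)\ge\lambda$. Since $C_0$ is large, $\epsilon_0\le1/(4c_0T)\le\ell/(4c_0)$.

Set $\Sigma=V_{n^*}^{-1}$ and $\theta'=\theta+\Sigma^{1/2}\xi$. Apply Appendix A to client $i$ with $v_a=\Sigma^{1/2}z_{i,a}$. Denote the resulting quantities by $g_i,\ell_i,H_i$, and put
$$H=\sum_iw_ip_iH_i,\qquad U=\operatorname{tr}H\ge\ell,\qquad W(n)=\sum_{i,a}n_{i,a}\Sigma^{1/2}x_{i,a}x_{i,a}^\top\Sigma^{1/2}.$$

For symmetric $E$, consider the mean of $g_i$ under $N(0,(I+sE)^{-1})$. Differentiating the density and integrating by parts shows that its derivative at zero is
$$\tfrac12\mathbb E[g_i(\xi)(\operatorname{tr}E-\xi^\top E\xi)]=-\tfrac12\operatorname{tr}(H_iE).$$
The derivative of (12) from $n^*$ toward any $n\in\mathcal N$ is nonnegative. Since $W(n^*)\preceq I$ and $\lambda\le\ell$, this gives
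$$\operatorname{tr}(HW(n))\le U+\frac{4L\ell}\Phi\operatorname{cost}(n).\tag{13}$$

### D.3 Regret of an Arbitrary Policy

Set
$$R_0=\frac\Phi{208c_0L^6},\qquad\tau=\max\{1,\lfloor R_0/\ell\rfloor\}.$$
If $\ell\ge R_0$, then $\tau=1$. First-round actions are independent of $\theta'$, so their expected weighted regret is at least $\ell\ge R_0$.

Assume instead that $\ell<R_0$. Then
$$R_0/2\le\tau\ell\le R_0,\qquad\tau\le\frac{R_0}\lambda=\frac{14t}{208c_0L^6}\le T.$$
Run any centralized policy for $\tau$ rounds under the prior. Let $\bar n_{i,a}$ be its expected numbers of pulls.

For client $i$, choose a uniform round in $[\tau]$ and condition on $i$ being active in it. This conditioning is independent of $\xi$ and of earlier rounds. Let $A_i$ be the arm pulled, and let $\rho_i$ be its regret in the sense of Appendix A. The policy's expected weighted regret is $\tau\rho$, where $\rho=\sum_iw_ip_i\rho_i$.

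We claim that $\rho\ge\ell/(2c_0L^2)$. We may assume $\rho\le\ell$. By (4),
$$\operatorname{cost}(\bar n)=\tau\sum_iw_ip_i\mathbb E\Delta_{i,A_i}\le6L\tau\ell\le6LR_0.$$
The allocation $t\bar n/(2\tau)$ belongs to $\mathcal N$. Applying (13) to it gives
$$\operatorname{tr}(HW(\bar n))\le\frac{2\tau}tU+\frac{24L^2R_0}\Phi\ell\le\frac U{4c_0L^4}.\tag{14}$$

Condition on everything available when $A_i$ is chosen, including the policy's randomness. The sampling rule contributes no $\xi$-dependent factor to the likelihood. Thus $\xi$ is Gaussian with covariance $(I+W(n))^{-1}$, where $n$ counts all earlier pulls. Since $I-(I+W)^{-1}\preceq W$, the matrix $B$ in Proposition 3 satisfies $B\preceq W(\bar n)$.

Sum Proposition 3 over the clients with weights $w_ip_i$. Using (14) and $c_0\epsilon_0\le U/4$, we get
$$U\le c_0L^2\rho+U/4+U/4.$$
This proves the claim. In both cases, therefore,
$$\mathbb E\langle w,R(\theta',\tau)\rangle\ge R_0/(4c_0L^2)=cL^{-8}\Phi.$$

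Every gap at $\theta'$ is at most $1+2\|\theta'-\theta\|_\Theta$. By (10) and Cauchy–Schwarz, parameters outside $\Theta$ contribute at most $3Te^{-L/8}\le1$. This proves Part 3.

### D.4 Locality

Let $s=1+1/L$ and $e_i=g_i(s\xi)+g_i(-\xi)$. For client $i$,
$$\Delta_{i,a}(\theta')=g_i(\xi)+\Delta_{i,a}-\langle v_a,\xi\rangle.$$
The definition of $g_i$ gives
$$-\Delta_{i,a}-g_i(-\xi)\le\langle v_a,\xi\rangle\le(\Delta_{i,a}+g_i(s\xi))/s,\qquad0\le g_i(\xi)\le g_i(s\xi).$$
These imply the gap inequalities in Part 2. Finally, Lemma 1 yields
$$\tau\sum_iw_ip_i\mathbb Ee_i\le\tau(5\ell+\epsilon_0)\le6\max\{1,R_0\}\le\Phi.\qquad∎$$

## Appendix E Proofs for Section 5

### E.1 Proof of Theorem 3 and Corollary 1

For $t\le T$ and $\theta\in\Theta$, Proposition 1(2) gives $\Phi_t(\theta)\le\sqrt{t/T}\,\Gamma_T$. The sum in Theorem 1 is therefore at most $C\Gamma_T/\sqrt L$. This proves the upper bound.

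For the lower bound, fix $\theta\in\Theta$. We have $\Phi_{4T}(\theta/2)=2\Phi_T(\theta)$. If this is at least $128LT_0$, Theorem 2 gives $R_T^*\ge cL^{-8}\Phi_T(\theta)-1$. Otherwise $cL^{-8}\Phi_T(\theta)\le T_0$, and the bound is trivial. Take the supremum over $\theta$.

For the corollary, let $\kappa=\max_ip_i/b_i\le1/T_0$. Apply Theorem 3 to $\|u\|_\diamond=\kappa^{-1}\max_i|u_i|/b_i$ and multiply by $\kappa$. ∎

### E.2 Proof of Proposition 2

*Upper bound.* Fix $\theta\in\Theta$. Give each helper its own design from Proposition 1(3), with $D=2$, $N=1$ and $t=T/2$. Add $d^2$ pulls of each arm, and spend its remaining pulls on its best arm. Its cost in (2) is at most $8\sqrt T+2d^2\le10\sqrt T$.

For the ordinary clients, apply Proposition 1(3) with their true gaps, as though all their features were $u_0$. The resulting idealized total cost is at most $4\sqrt2\,d\sqrt T$.

Let $N_a$ be the number of pulls of arm $a$ allocated to ordinary clients. Their pull-weighted average feature has standard error at most $N_a^{-1/2}$, as in the idealized problem. Each $u_j$, $j\ge1$, has standard error at most $1/d$ because of its helper. Hence each true ordinary feature has standard error at most
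$$N_a^{-1/2}+2/(d\sqrt T).$$
Each $\varepsilon_i$ therefore exceeds its idealized value by at most $3/(d\sqrt T)$. Altogether, $\sum_ic_i\le19d\sqrt T$. Theorem 3 gives the claim.

*Lower bound.* Put $\delta=1/(4\sqrt{n+d})$. For $\omega\in\{-1,1\}^d$, take arm parameters
$$\theta_2=0,\qquad\theta_1=\frac{u_0}{2\sqrt T}+\sum_{j=1}^d\Big(-\frac12+\delta\omega_j\Big)u_j.$$
Arm 1 has gap at least $1/4$ for every helper. Its mean for an ordinary client in group $j$ is $\delta\omega_j/\sqrt T$.

Flipping $\omega_j$ changes the law of the history by KL divergence at most $2\delta^2(n+d)=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Averaged over $\omega$, each ordinary client thus chooses the wrong arm with probability at least $3/8$ in each round. The total regret is at least $\frac38d^2\delta\sqrt T$. ∎
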